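\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qin}{\mathcal{Q}_{\mathrm{in}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}_{\tilde\nu}}
\newcommand{\RW}{\mathcal{W}_z}
\newcommand{\WB}{\mathcal{WB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ddim}{\mathsf{ddim}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\widetilde{O}}

\title{A Short Proof of the Coreset Theorem\\ for Robust Wasserstein Barycenter}
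\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{robust Wasserstein barycenter} summarizes $m$ probability measures, each with $n$ locations, while ignoring a fixed fraction of the mass of each. Wang, Huang, Yang and Zhang showed that layered sampling gives a local coreset for this problem of size $\Ot(\min\{\ddim,\eps^{-2}\log(n/\eps)\}\cdot n/\eps^2)$. Here $\ddim$ is the doubling dimension. The second term, which concerns Euclidean space, rests on terminal embeddings and iterative size reduction. We prove both bounds by one elementary argument that uses neither tool. Every cost function is close to the \emph{average} of a function taken from a short random list, and by Jensen's inequality such a list is as good as a fixed net. As a by-product, the Euclidean bound improves from $\Ot(n/\eps^4)$ to $\Ot(n/\eps^2)$.
\end{abstract}

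\section{Introduction}

A \emph{Wasserstein barycenter} \cite{AC} of $m$ probability measures is a measure whose average transport cost to them is smallest. A little mass placed far away can move it a long way. The \emph{robust Wasserstein barycenter problem} (RWB) of Wang, Huang, Yang and Zhang \cite{WHYZ} therefore lets each input discard part of its mass, using the distance of Nietert et al.\ \cite{NGC}. In the free-support version, \textsf{free-RWB}, one optimizes both the $n$ locations and the $n$ weights of the barycenter.

Evaluating a single candidate takes $m$ transport computations, so it helps to replace the input by a small weighted subset, a \emph{coreset}. The main theorem of \cite[Section 4.2]{WHYZ} says that layered sampling preserves the cost of all candidates near a given approximate solution, with a sample size independent of $m$.

Its proof has two parts. The bound in terms of the doubling dimension comes from a net and a union bound. The dimension-free bound is then deduced from two substantial results. A linear projection cannot preserve the distances to all candidate locations, so a \emph{terminal embedding} \cite{NN} is used. The dimension of that embedding grows with $\log m$, so \emph{iterative size reduction} \cite{BJKW} is used to remove $m$.

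\paragraph{Contributions:}
We observe that no single map has to work for all inputs and candidates. The cost of one input at one candidate depends on only $n^2$ distances. A Gaussian projection to dimension $O(\eps^{-2}\log(n/\eps))$ thus nearly preserves it, after truncation, \emph{in expectation}. The sampling error is linear in the cost function, so it commutes with this expectation.

\begin{itemize}
\item We prove both bounds (Theorem~\ref{thm:main}) from two short lemmas. The terminal embedding and the iterative size reduction are replaced by the tail bound for the length of one Gaussian vector and one use of Jensen's inequality. The proof applies to a single run of the algorithm of \cite{WHYZ}, whereas iterative size reduction reruns a construction on its own output. The doubling bound is the case in which the projection is the identity. There our argument is a condensed form of the net argument of \cite{WHYZ}, with one concentration estimate for all layers and no generalized triangle inequalities.

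\item Applying the same two lemmas at several scales shows that $\Ot(n/\eps^2)$ samples suffice in every Euclidean space (Proposition~\ref{prop:sharp}). This is not needed for the main theorem.
\end{itemize}

\subsection{Other Related Works}

\paragraph{Coresets:}
Layered sampling is due to Chen \cite{Chen}. Braverman et al.\ \cite{BCJ} combined it with two-point summaries, and the algorithm of \cite{WHYZ} builds on both works. Dimension-dependent coresets for the ordinary Wasserstein barycenter appear in \cite{ISZ,BCJ}. Izzo et al.\ \cite{ISZ} also reduce the dimension of that problem to $O(\log n)$ for fixed accuracy, by means of a robust Kirszbraun theorem. Terminal embeddings remain a usual route to dimension-free bounds for clustering, either after a preliminary coreset \cite[Appendix C.2]{PSSW} or together with symmetrization and chaining \cite{BLST}.

\paragraph{Random discretization:}
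The averaging device is borrowed from learning theory. Schapire et al.\ \cite{SFBL} proved margin bounds by comparing a classifier with a random simpler one. Kab\'an \cite{Kaban} used random projections as a purely analytic tool for dimension-free error bounds. Closest to our argument, Gr{\o}nlund, Kamma and Larsen \cite{GKL} used a Gaussian projection followed by rounding to analyze support vector machines. What we add is that the device applies to transport costs and removes the need for the two tools above.

\section{Preliminaries}

\paragraph{Notations:}
Let $(\X,\dist)$ be a metric space of diameter at most $R$. Its doubling dimension $\ddim$ is the least number such that each ball is covered by $2^{\ddim}$ balls of half the radius. Fix $z\ge1$ and an outlier mass $\zeta\in[0,1)$. As in \cite{WHYZ}, inputs and solutions are probability measures with $n$ locations, written $\mu=\sum_{i=1}^n a_i\delta_{x_i}$ and $\nu=\sum_{j=1}^n b_j\delta_{y_j}$. Locations may repeat and weights may vanish. The input is a set $\Q$ of $m$ measures with positive weights $\omega$. The weight of a subset is the sum of the weights of its members.

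\begin{definition}[Robust Wasserstein distance \cite{NGC,WHYZ}]
\begin{equation}\label{eq:def}
\RW(\mu,\nu):=\min\Big\{\Big(\sum_{i,j}P_{ij}\,\dist^z(x_i,y_j)\Big)^{1/z}\ :\ P_{ij}\ge0,\ \ \sum_jP_{ij}\le\frac{a_i}{1-\zeta},\ \ \sum_iP_{ij}=b_j\Big\}.
\end{equation}
\end{definition}

Only the first argument has outliers, which is the setting of \cite{WHYZ} from its Section 3.2 onward.\footnote{Append the slacks of the row constraints to $P$ as an extra column of cost zero. This is a cost-preserving bijection onto the couplings of $\mu/(1-\zeta)$ with $\nu$ plus a dummy point of mass $\zeta/(1-\zeta)$. Summing over $\Q$ gives the model reduction theorem of \cite[Section 3.2]{WHYZ}, which we do not need.}
For $\zeta=0$, \eqref{eq:def} is the Wasserstein metric $W_z$ \cite{Villani}. In general, $\RW(\mu,\nu)$ is the $W_z$-distance from $\nu$ to the set of probability measures $\mu'\le\mu/(1-\zeta)$. The distance to a set is $1$-Lipschitz, so
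\begin{equation}\label{eq:lip}
|\RW(\mu,\nu)-\RW(\mu,\nu')|\le W_z(\nu,\nu').
\end{equation}

\begin{definition}[\textsf{free-RWB}]
The cost of a solution $\nu$ is
\[
\WB(\Q,\nu):=\frac1{\omega(\Q)}\sum_{\mu\in\Q}\omega(\mu)f_\nu(\mu),\qquad\text{where } f_\nu(\mu):=\RW(\mu,\nu)^z.
\]
A solution $\tilde\nu$ is \emph{$\alpha$-approximate}, for $\alpha\ge1$, if $\WB(\Q,\tilde\nu)\le\alpha\,\WB(\Q,\nu)$ for every solution $\nu$.
\end{definition}

\begin{definition}[Local coreset]
Let $\D$ be the set of solutions $\nu$ with $W_z(\tilde\nu,\nu)\le r$. For $\cS\subseteq\Q$ with weights $\tau$, define $\WB(\cS,\nu)$ as above with $\tau$ in place of $\omega$. We call $\cS$ a \emph{local $\eps$-coreset} if
\[
|\WB(\cS,\nu)-\WB(\Q,\nu)|\le\eps\,\WB(\Q,\nu)\qquad\text{for all }\nu\in\D.
\]
\end{definition}

\paragraph{Organization:}
Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:analysis} derives the theorem from two lemmas. Appendix~\ref{app:facts} states the three textbook facts that we use, and Appendix~\ref{app:proofs} proves the lemmas. Appendix~\ref{app:sharp} contains the by-product.

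\section{Coreset for Free-support Robust Wasserstein Barycenter}\label{sec:main}

\subsection{Algorithm for Constructing Coresets}\label{sec:alg}

The following is Algorithm 1 of \cite{WHYZ}. It takes $\Q$, a solution $\tilde\nu$, an accuracy $\eps$ and a sample size $\Gamma$.

\paragraph{Coreset construction:}
Put $K=\lceil\log_2(1/\eps)\rceil$, $H=\WB(\Q,\tilde\nu)^{1/z}$ and $\rho(\mu)=\RW(\mu,\tilde\nu)$.
\begin{enumerate}
\item Split $\Q$ into the layers
\[
\Q_0=\{\rho\le H\},\qquad \Q_k=\{2^{k-1}H<\rho\le2^kH\}\ \ (1\le k\le K),\qquad \Q_{K+1}=\{\rho>2^KH\}.
\]
\item For $0\le k\le K$, keep $\Q_k$ with its weights if $|\Q_k|\le\Gamma$. Otherwise draw $\Gamma$ members of $\Q_k$ independently, with probabilities proportional to $\omega$, and give each draw the weight $\omega(\Q_k)/\Gamma$.
\item If $\Q_{K+1}$ is nonempty, keep a member with the smallest $\rho$ and one with the largest. Give them nonnegative weights such that
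\begin{equation}\label{eq:outer}
\sum_{\mu\in\Q_{K+1}}\tau(\mu)\rho(\mu)^z=\sum_{\mu\in\Q_{K+1}}\omega(\mu)\rho(\mu)^z .
\end{equation}
\end{enumerate}
The output $\cS$ consists of the selected measures, so $|\cS|\le(K+1)\Gamma+2$. Here $\tau(\mu)$ is the total weight given to $\mu$, and is zero outside $\cS$.

\subsection{Theoretical Analysis}\label{sec:analysis}

If $r=H=0$, then $\D=\{\tilde\nu\}$ and both costs vanish. We therefore assume $H>0$.

\begin{theorem}[Coreset theorem of \cite{WHYZ}]\label{thm:main}
Let $0<\eps\le1/2$ and $0<\eta<1$. Let $\tilde\nu$ be $\alpha$-approximate and let $r=H$. Put $d=\ddim$, or, if $\X$ is a subset of a Euclidean space, $d=\min\{\ddim,\ \eps^{-2}\log(n/\eps)\}$. There is an absolute constant $C$ such that, if
\[
\Gamma\ \ge\ \frac{C}{\eps^2}\Big(n(d+z)\log\frac{R}{\eps H}+\log\frac1\eta\Big),
\]
then $\cS$ is a local $(40z4^z\alpha\,\eps)$-coreset with probability at least $1-\eta$.
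\end{theorem}

\begin{remark}
(i) For constant $z$ and $\alpha$, the theorem gives error $O(\eps)$ with $\Gamma=\Ot(nd/\eps^2)$, and rescaling $\eps$ makes the error exactly $\eps$. As in \cite{WHYZ}, $\Ot$ hides logarithms of $n$, $1/\eps$, $1/\eta$ and $R/H$. The proof there gives error $O(\eps)$ with $\Gamma=O\big(n\eps^{-2}\log\frac1\eta\,(\ddim\log\frac R{\eps H}+\log n)\big)$.

(ii) The Euclidean hypothesis for the second term is implicit in \cite{WHYZ}, through the use of terminal embeddings, and it cannot be dropped. Take points $x_1,\dots,x_m$ and points $y_I$ for $I\subseteq\{1,\dots,m\}$, where $m\ge2$. Let $\dist(x_i,y_I)=2$ for $i\in I$, and let all other nonzero distances be $1$. Let $n=z=1$, let $\Q=\{\delta_{x_i}\}$ have equal weights, and let $\tilde\nu=\delta_{y_\emptyset}$. Then $H=1$, $R=2$ and $\tilde\nu$ is $2$-approximate. If $I$ indexes $\cS$, then $\delta_{y_I}\in\D$ costs $2$ on $\cS$ and $1+|I|/m$ on $\Q$. So every local $\frac12$-coreset has at least $m/3$ members.
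\end{remark}

From now on, rescale distances and weights so that $H=1$ and $\omega(\Q)=1$. Then $\sum_\mu\omega(\mu)\rho(\mu)^z=1$, and hence $R\ge1$. On the inner layers $\Qin=\Q_0\cup\dots\cup\Q_K$, define $B(\mu)=2^{k+1}$ for $\mu\in\Q_k$. Step 2 preserves the weight of each layer, and $2\le B\le\max\{2,4\rho\}$. Therefore
\begin{equation}\label{eq:A}
A:=\sum_{\mu\in\Qin}\omega(\mu)B(\mu)^z=\sum_{\mu\in\Qin}\tau(\mu)B(\mu)^z\le2\cdot4^z .
\end{equation}
Call $g:\Qin\to\R$ \emph{admissible} if $0\le g\le B^z$. For $\nu\in\D$, the function $f_\nu$ is admissible, because $\RW(\mu,\nu)\le\rho(\mu)+1\le B(\mu)$ by \eqref{eq:lip}. The sampling error is the linear functional
\[
\Delta(g):=\sum_{\mu\in\Qin}\big(\tau(\mu)-\omega(\mu)\big)g(\mu).
\]

The first lemma is a union bound for a random list of functions. The list is used only in the analysis, and $\E_\G$ denotes the expectation over it with $\cS$ held fixed.

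\begin{lemma}\label{lem:union}
Let $\G$ be a random list of $L$ admissible functions, independent of $\cS$, and let $t>0$. With probability at least $1-2Le^{-2\Gamma t^2}$ over $\cS$,
\[
\E_\G\max_{g\in\G}|\Delta(g)|\le tA .
\]
\end{lemma}

The second lemma supplies the list. Its guarantee concerns just one pair $(\mu,\nu)$ at a time, which is why it is easy to prove.

\begin{lemma}\label{lem:list}
Let $\theta,p\in(0,1/2]$. Let $d=\ddim$; if $\X$ is a subset of a Euclidean space, one may instead take $d=\theta^{-2}\log(n/p)$. There are a random list $\G$ of $L$ admissible functions, with $\log L=O\big(n(d+z)\log(R/\theta)\big)$, and a random member $g_\nu\in\G$ for each $\nu\in\D$, such that
\[
\Pr\big[\,|g_\nu(\mu)-f_\nu(\mu)|\le3z\theta B(\mu)^z\,\big]\ge1-p\qquad\text{for every }\mu\in\Qin\text{ and }\nu\in\D .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
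Take $\G$ from Lemma~\ref{lem:list} with $\theta=p=\eps$, independently of $\cS$. By Lemma~\ref{lem:union} and the choice of $\Gamma$, with probability at least $1-\eta$ we have $\E_\G\max_{g\in\G}|\Delta(g)|\le\eps A$. Fix such an $\cS$ and any $\nu\in\D$.

\smallskip\noindent\textbf{Inner layers:}
Both $g_\nu$ and $f_\nu$ are admissible, so they never differ by more than $B^z$. Lemma~\ref{lem:list} thus gives $|f_\nu-\E_\G g_\nu|\le(3z\eps+\eps)B^z\le4z\eps B^z$ at \emph{every} point of $\Qin$. By linearity and \eqref{eq:A},
\begin{equation}\label{eq:inner}
|\Delta(f_\nu)|\le|\E_\G\Delta(g_\nu)|+|\Delta(f_\nu-\E_\G g_\nu)|\le\eps A+4z\eps\cdot2A\le18z4^z\eps .
\end{equation}

\noindent\textbf{Outermost layer:}
On $\Q_{K+1}$ we have $\rho>1/\eps$, so \eqref{eq:lip} gives $|\RW(\mu,\nu)-\rho(\mu)|\le1\le\eps\rho(\mu)$. By the mean value theorem, $|f_\nu-\rho^z|\le z2^{z-1}\eps\rho^z$ there. The two sums in \eqref{eq:outer} are equal and at most $1$. Hence
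\begin{equation}\label{eq:far}
\Big|\sum_{\Q_{K+1}}(\tau-\omega)f_\nu\Big|=\Big|\sum_{\Q_{K+1}}(\tau-\omega)(f_\nu-\rho^z)\Big|\le z2^z\eps .
\end{equation}
Those two sums also show that $\tau(\Q_{K+1})$ and $\omega(\Q_{K+1})$ lie in $[0,\eps^z]$, so $|\tau(\cS)-1|\le\eps$.

Finally, add \eqref{eq:inner} and \eqref{eq:far}, and use $1=\WB(\Q,\tilde\nu)\le\alpha\,\WB(\Q,\nu)$:
\[
|\tau(\cS)\,\WB(\cS,\nu)-\WB(\Q,\nu)|\le19z4^z\alpha\,\eps\,\WB(\Q,\nu).
\]
Since $|\tau(\cS)-1|\le\eps\le1/2$, the relative error of $\WB(\cS,\nu)$ is at most $2(19z4^z\alpha+1)\eps\le40z4^z\alpha\,\eps$.
\end{proof}

\section{Conclusion and future work}

Both bounds of the coreset theorem follow from a union bound over a random net, and that net has to be accurate for only one input and one solution at a time. The same two lemmas give size $\Ot(n/\eps^2)$ in Euclidean space. Like the bound of \cite{WHYZ}, ours contain the factor $\log(R/(\eps H))$. We do not know whether an equally short argument removes the dependence on $R/H$.

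\appendix

\section{Other preliminaries}\label{app:facts}

A \emph{$\theta$-net} of a set is a set of centers of closed balls of radius $\theta$ that cover it.

\begin{enumerate}
\item[(F1)] \emph{Hoeffding's lemma} \cite{Hoeffding}. If a random variable $U$ has mean zero and lies in an interval of length $\ell$, then $\E e^{\lambda U}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$.
\item[(F2)] \emph{Length of a Gaussian vector} \cite[Chapter 2]{Wainwright}. Let $\pi$ be a matrix with $N$ rows and independent $\mathcal N(0,1/N)$ entries. For a fixed vector $v$ and $0<\theta<1$, we have $\big|\|\pi v\|-\|v\|\big|\le\theta\|v\|$ with probability at least $1-2e^{-N\theta^2/8}$.
\item[(F3)] \emph{Volume bound} \cite[Chapter 5]{Wainwright}. A ball of radius $s$ in $\R^N$ has a $\theta$-net of at most $(1+2s/\theta)^N$ points.
\end{enumerate}

\section{Proofs of Section~\ref{sec:main}}\label{app:proofs}

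\begin{proof}[Proof of Lemma~\ref{lem:union}]
For a fixed admissible $g$, the error $\Delta(g)$ is a sum of independent mean-zero variables, one for each draw. The variable for a draw from $\Q_k$ lies in an interval of length $\omega(\Q_k)2^{(k+1)z}/\Gamma$. The squares of these lengths sum to at most $A^2/\Gamma$, so (F1) gives $\E_\cS\,e^{\pm\lambda\Delta(g)}\le e^{\lambda^2A^2/(8\Gamma)}$. Put $Z=\E_\G\max_{g\in\G}|\Delta(g)|$. For $\lambda>0$, Jensen's inequality and independence give
\[
\E_\cS\,e^{\lambda Z}\le\E_\G\sum_{g\in\G}\E_\cS\big(e^{\lambda\Delta(g)}+e^{-\lambda\Delta(g)}\big)\le2L\,e^{\lambda^2A^2/(8\Gamma)} .
\]
Markov's inequality with $\lambda=4\Gamma t/A$ yields $\Pr[Z>tA]\le2Le^{-2\Gamma t^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
\textbf{Round the locations:}
We choose a metric space $\Y$, a fixed finite set $T\subseteq\Y$ and a random map $\pi:\X\to\Y$. Let $\hat y$ be the point of $T$ nearest to $\pi y$, with ties broken in a fixed order. We require $\log|T|=O(d\log(R/\theta))$ and, for each pair $x,y\in\X$,
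\begin{equation}\label{eq:pair}
|\dist(\pi x,\hat y)-\dist(x,y)|\le\theta\,\dist(x,y)+\theta\qquad\text{with probability at least }1-p/n^2 .
\end{equation}
\begin{itemize}
\item For $d=\ddim$, let $\Y=\X$ and let $\pi$ be the identity. Halving the radius $\lceil\log_2(R/\theta)\rceil$ times gives a $\theta$-net $T$ of $\X$ with $|T|\le(2R/\theta)^{\ddim}$. The inequality in \eqref{eq:pair} always holds.
\item In the Euclidean case, translate so that $0\in\X$. Let $\Y=\R^N$ with $N=\lceil8\theta^{-2}\ln(4n^2/p)\rceil$, take $\pi$ from (F2), and take a $\theta$-net $T$ of the ball $\{\|u\|\le2R\}$ from (F3). With probability at least $1-p/n^2$, the estimate in (F2) holds for both $x-y$ and $y$. Then $\pi y$ lies in the ball, so $\|\pi y-\hat y\|\le\theta$, and \eqref{eq:pair} follows.
\end{itemize}

\noindent\textbf{Round the weights:}
Put $M=\lceil n(R/\theta)^z\rceil$. Given $\nu=\sum_jb_j\delta_{y_j}$, round $b_1,\dots,b_{n-1}$ down to multiples of $1/M$ and give the excess to $y_n$. This moves mass at most $n/M$ over distance at most $R$, so the result $\bar\nu=\sum_j\bar b_j\delta_{y_j}$ satisfies $W_z(\nu,\bar\nu)\le\theta$. The number of probability vectors $\bar b$ with entries in $\frac1M\mathbb Z$ is at most $\binom{M+n}{n}\le(e(M+n)/n)^n=(R/\theta)^{O(zn)}$.

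For each such $\bar b$ and each $(u_1,\dots,u_n)\in T^n$, put into $\G$ the admissible function
\[
\mu=\sum_ia_i\delta_{x_i}\ \longmapsto\ \min\Big\{B(\mu),\ \RW\Big(\sum_ia_i\delta_{\pi x_i},\ \sum_j\bar b_j\delta_{u_j}\Big)\Big\}^z ,
\]
where $\RW$ is computed in $\Y$. The list has the stated length. Let $g_\nu$ be the member given by the rounded weights of $\nu$ and by $u_j=\hat y_j$.

\smallskip\noindent\textbf{Bound the error:}
Fix $\mu$ and $\nu$. Write $B=B(\mu)$ and
\[
w=\RW(\mu,\nu),\qquad\bar w=\RW(\mu,\bar\nu),\qquad\hat w=\RW\Big(\sum_ia_i\delta_{\pi x_i},\ \sum_j\bar b_j\delta_{\hat y_j}\Big).
\]
With probability at least $1-p$, the inequality in \eqref{eq:pair} holds for all $n^2$ pairs $(x_i,y_j)$. The programs \eqref{eq:def} for $\bar w$ and $\hat w$ have the same feasible matrices $P$, and each $P$ is a probability distribution on pairs. Applying Minkowski's inequality in $L^z(P)$ and minimizing over $P$ gives
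\[
(1-\theta)\bar w-\theta\le\hat w\le(1+\theta)\bar w+\theta .
\]
Also $|\bar w-w|\le\theta$ by \eqref{eq:lip}. Since $w\le B$ and $B\ge2$, we get $|\hat w-w|\le\theta(B+\theta)+2\theta\le3\theta B$. Replacing $\hat w$ by $\min\{B,\hat w\}$ does not increase this difference. The map $s\mapsto s^z$ is $zB^{z-1}$-Lipschitz on $[0,B]$, so $|g_\nu(\mu)-f_\nu(\mu)|\le3z\theta B^z$.
\end{proof}

\section{A sharper bound in Euclidean space}\label{app:sharp}

In Lemma~\ref{lem:list}, accuracy $\theta$ costs a factor $\theta^{-2}$ in $\log L$. On the other hand, a correction of size $\theta$ needs only a $\theta^2$ fraction of the samples. This cancellation is the usual one in chaining, as applied to clustering in \cite{CLSS,BLST}, and it works for random lists too.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, let $\X$ be a subset of a Euclidean space. There is an absolute constant $C$ such that, if
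\[
\Gamma\ \ge\ \frac{CK^2}{\eps^2}\Big(zn\log\frac n\eps\,\log\frac R{\eps H}+\log\frac K\eta\Big),
\]
then $\cS$ is a local $(180z4^z\alpha\,\eps)$-coreset with probability at least $1-\eta$.
\end{proposition}

\begin{proof}
Normalize as before. For $1\le q\le K$, Lemma~\ref{lem:list} with $\theta=2^{-q}$ and $p=\eps/K$ gives a list $\G_q$ with members $g^q_\nu$. Put $\G_0=\{0\}$ and $g^0_\nu=0$. Take all the lists independent of $\cS$, and let $\E_\G$ average over all of them. Write $[h]_q$ for the pointwise truncation of $h$ to $[-c_qB^z,c_qB^z]$, where $c_q=9z2^{-q}$.

The functions $[g-g']_q/(2c_q)+B^z/2$, for $(g,g')\in\G_q\times\G_{q-1}$, are admissible. The logarithm of their number is $O(4^qzn\log(n/\eps)\log(R/\eps))$. Apply Lemma~\ref{lem:union} to them with $t=2^q\eps/K$; by the choice of $\Gamma$, it fails with probability at most $\eta/K$. Since $\Delta(B^z)=0$ by \eqref{eq:A}, with probability at least $1-\eta$ we have
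\[
\E_\G\max_{g\in\G_q,\ g'\in\G_{q-1}}|\Delta([g-g']_q)|\le18z\eps A/K\qquad\text{for all }1\le q\le K.
\]
Then $h_\nu:=\sum_{q=1}^K[g^q_\nu-g^{q-1}_\nu]_q$ satisfies $|\E_\G\Delta(h_\nu)|\le18z\eps A$ for every $\nu\in\D$.

Fix $\mu\in\Qin$ and $\nu\in\D$, and evaluate all functions at $\mu$. With probability at least $1-\eps$ over the lists, $|g^q_\nu-f_\nu|\le3z2^{-q}B^z$ for all $0\le q\le K$; the case $q=0$ is trivial. In that event nothing is truncated, so $h_\nu=g^K_\nu$ and $|h_\nu-f_\nu|\le3z\eps B^z$. In any event, $|h_\nu-f_\nu|\le(\sum_qc_q+1)B^z\le10zB^z$. Hence $|\E_\G h_\nu-f_\nu|\le13z\eps B^z$ on $\Qin$. As in \eqref{eq:inner},
\[
|\Delta(f_\nu)|\le18z\eps A+13z\eps\cdot2A\le88z4^z\eps .
\]
The rest of the proof of Theorem~\ref{thm:main} applies with $89$ in place of $19$.
\end{proof}

\end{document}
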